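\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\va}{\mathbf a}
\newcommand{\ve}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exponential Sample Complexity of Score-Initialized MUSIC\\ for Multidimensional Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove sample-size lower bounds for the Fourier method of Liu and Zhang, which estimates the means of a $d$-dimensional Gaussian mixture by gradient descent on a MUSIC objective, started at the samples. The known guarantee waits for a sample to fall into a small ball around each mean, which takes $\exp(\Theta(d\log d))$ samples. We show that this cost cannot be removed by a finer analysis.

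We first construct a mixture with $O(d^3)$ components in which one mean is shielded by the others. Polynomially many samples give the objective an accurate local minimizer at this mean, but no path along which the objective decreases can reach it from outside a small ball. The method needs $\exp(\Theta(d\log d))$ samples to find it. This holds for frequencies drawn uniformly from a ball, from the smallest number allowed by the known guarantee upward.

We then consider the regular simplex with edge length $\Delta$, which is learnable in polynomial time. For Gaussian frequencies, in the regime where there are enough frequencies and samples to estimate the objective accurately, we determine the sample complexity at the best bandwidth. For $C\le\Delta\le c\sqrt d$, its logarithm is of order
\[
\log d+\frac{d}{\Delta^2}\log\min\Bigl\{\Delta,\frac{\sqrt d}{\Delta}\Bigr\}.
\]
With fewer samples, every run collapses to a neighborhood of the centroid. In this regime, polynomially many samples suffice exactly when $\Delta\gtrsim\sqrt{d\log\log d/\log d}$.
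\end{abstract}

\medskip
\noindent\textbf{Keywords:} Gaussian mixture models; MUSIC; initialization; sample complexity; lower bounds.

\section{Introduction}
Estimating the component means of a Gaussian mixture model (GMM) is a basic problem in statistics and machine learning. For a mixture with density
\begin{equation}\label{eq:model}
\frac1k\sum_{j=1}^k\mathcal N(x;\mu_j,I_d),\qquad x\in\R^d,
\end{equation}
the difficulty depends on the separation $\Delta=\min_{i\ne j}|\mu_i-\mu_j|$ and on the geometry of the means. Regev and Vijayaraghavan \cite{RV} showed that polynomially many samples suffice when $\Delta$ is of order $\sqrt{\log k}$. Hsu and Kakade \cite{HK} gave a polynomial-time method for means that are linearly independent and well conditioned, even when the components overlap.

Fourier methods treat the problem as one of spectral estimation. After its Gaussian factor is removed, the characteristic function of \eqref{eq:model} is a sum of $k$ exponentials, to which the MUSIC algorithm \cite{Schmidt} applies. Fannjiang, Li and Liao \cite{FLL} and Fannjiang and Li \cite{FL} replaced the fine grid search of MUSIC by gradient descent from a coarse grid, and proved optimal error bounds for separated sources. In high dimension even a coarse grid is too large. For mixtures, the samples offer a natural alternative. Qiao et al.\ \cite{Qiao} test each sample as a candidate mean, at a cost of at least $d^{\Omega(d)}$ samples, and accordingly work in low dimension.

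Liu and Zhang \cite{LZ} combine sample candidates with descent. They select the model order from the spectrum of a Fourier covariance matrix, rank the samples by a MUSIC score, and run gradient descent from the best ones. The gap between their upper and lower bounds for order selection has since been closed by Gassiat and Naulet \cite{GN}. Their guarantee for the means has two requirements. The first controls the error of the estimated subspace. The second asks for a sample inside a certified ball around the target mean, and they observe that this costs $\exp(\Theta(d\log d))$ samples for a ball of fixed radius when $k\ge d$. The second requirement could be very pessimistic. It ignores all progress made by the descent outside the certified ball, and the method does well in their experiments.

Negative results of this type are known for likelihood methods. Jin et al.\ \cite{Jin} showed that randomly initialized EM can converge to bad critical points. Zhang et al.\ \cite{Zhang} showed that gradient EM started at samples can stall for exponential time on equidistant means with separation $d^{1/2-\epsilon}$, when $d$ is much larger than $k$. We know of no corresponding sample-size lower bound for MUSIC. The purpose of this paper is to determine how far the second requirement of \cite{LZ} can be weakened.

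\subsection{Problem Setting}
Let $x_1,\dots,x_n$ be independent samples from \eqref{eq:model}, with $k$ known. All our examples have $k>d$, so the dimension reduction step of \cite{LZ} is not used. A \textbf{design} consists of frequency vectors $t_1,\dots,t_L$ and translation vectors $v_1,\dots,v_M$, chosen independently of the samples, with $L,M\ge k$. Define
\[
\hat y(t)=\frac{e^{|t|^2/2}}{n}\sum_{i=1}^ne^{\iota\ip{t}{x_i}},\qquad
\hat Y=\frac{[\hat y(t_l+v_m)]_{l,m}}{\sqrt{LM}},\qquad
\va(x)=\frac{[e^{\iota\ip{t_l}{x}}]_{l}}{\sqrt L}.
\]
Let $\hat P$ be the orthogonal projector onto the span of the $k$ leading left singular vectors of $\hat Y$. Let $P$ be the one onto the span of $\va(\mu_1),\dots,\va(\mu_k)$. Put
\[
J(x)=|(I-P)\va(x)|,\qquad \hat J(x)=|(I-\hat P)\va(x)|,\qquad f=\hat J^2 .
\]
Up to the factor $L$, the matrix $\hat Y\hat Y^*$, the function $f$ and the function $1-f$ are the Fourier covariance matrix, the objective and the score of \cite{LZ}. That paper also includes the translation $0$, which would affect only our constants.

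A \textbf{run} is a sequence of iterates
\begin{equation}\label{eq:gd}
x^+=x-\gamma\nabla f(x)
\end{equation}
started at a sample. The algorithm of \cite{LZ} performs runs in order of decreasing score and discards duplicate outputs. We allow all $n$ runs, and count a mean as found if any run approaches it. Our lower bounds therefore apply to every ranking and de-duplication rule.

A \textbf{descent path} is a continuous curve along which $f$ is nonincreasing. Gradient flow produces one. So does the polygon through the iterates \eqref{eq:gd}, provided $1/\gamma$ is at least the Lipschitz constant of $\nabla f$. If $|t_l|\le T$ for all $l$, this constant is at most $4T^2$.

\subsection{Our Contributions}
Our first result is that the bound $\exp(\Theta(d\log d))$ is attained on an instance whose subspace is easy to estimate (Theorem~\ref{thm:shield} and Corollary~\ref{cor:shield}). We place $O(d^3)$ means on a small sphere and one at its center. The objective is then lower on the whole sphere than anywhere on the concentric sphere of half the radius, so no descent path gets from the outside to the center. The argument is deterministic in the design. It needs only that the design vectors are not close to a cubic hypersurface, and it covers random designs with $L=d+k$, the smallest size allowed in the mean-estimation theory of \cite{LZ}.

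This instance has inverse-polynomial separation. Our second result shows that an exponential cost persists for well-separated means in the simplest position. On the regular simplex, Gaussian frequencies of bounded typical length send all $n$ runs to a neighborhood of the centroid unless $n\ge e^{cd}$, even when $\Delta=c\sqrt d$ (Theorem~\ref{thm:collapse}). Longer frequencies widen the basins of the means but are more expensive to estimate. Theorem~\ref{thm:sharp} determines the best tradeoff up to constants in the exponent.

The second result assumes that $L$, $M$ and $n$ are large enough for the objective to be close to its limit. Both results concern step sizes below the usual global smoothness threshold. Our constants are not optimized, and nothing here conflicts with the experiments of \cite{LZ}, in which the descent takes place in dimension at most six.

\subsection{Paper Organization and Notations}
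Section~\ref{sec:shield} treats the shielded mean and Section~\ref{sec:simplex} the regular simplex. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:aux} three standard lemmas.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sigma_k$ for the $k$-th largest singular value, and $B(x,r)$ for a closed ball. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $d\ge2$. A \emph{cubic} is a polynomial of degree at most three. For $p=\sum_\alpha p_\alpha x^\alpha$ we use the Fischer norm $\|p\|_*^2=\sum_\alpha\alpha!\,|p_\alpha|^2$. Finally, $\mathcal A=[\va(\mu_1),\dots,\va(\mu_k)]$, and $\mathcal B$ is the analogous matrix formed with the translation vectors.

\section{A Lower Bound for All Descent Paths}\label{sec:shield}
Throughout this section,
\[
k=\binom{d+3}{3}-d,
\]
so that $d+k$ is the dimension of the space of cubics on $\R^d$.

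\subsection{Regular Designs}
We call $t_1,\dots,t_L$ \textbf{$(T,\chi)$-regular} if $|t_l|\le T$ for all $l$ and
\[
\frac1L\sum_{l=1}^L|p(t_l/T)|^2\ge\chi^2\|p\|_*^2\qquad\text{for every complex cubic }p.
\]
Taking $p=1$ shows that $\chi\le1$. Any family that does not lie in the zero set of a nonzero cubic is regular for some $\chi>0$. For frequencies drawn from a ball, as in the experiments of \cite{LZ}, $1/\chi$ is polynomial in $d$.

\begin{proposition}\label{prop:regular}
Let $L\ge d+k$ and $\delta\in(0,1)$, and let $t_1,\dots,t_L$ be independent and uniform in $B(0,T)$. With probability at least $1-\delta$, they are $(T,c\delta^3d^{-17})$-regular.
\end{proposition}

\subsection{A Mean Shielded by a Sphere}
The means on the sphere are classical Fekete points for cubic interpolation.

\begin{lemma}\label{lem:points}
There are unit vectors $\xi_1,\dots,\xi_{k-1}$ and real cubics $q_1,\dots,q_k$ such that, with $\xi_k=0$:
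\begin{enumerate}
\item[(a)] $q_i(\xi_j)=\delta_{ij}$ and $\|q_j\|_*\le3\sqrt k$ for all $i,j$, and $|\xi_i-\xi_j|\ge1/4$ for $i\ne j$;
\item[(b)] $|q_j(x)|\le|x|^2+|x|^3$ for $j<k$ and $x\in\R^d$;
\item[(c)] if $|x|=1$, then $|q_j(x)|\le1$ for $j<k$, and $p(x)=\sum_{j<k}q_j(x)p(\xi_j)$ for every cubic $p$.
\end{enumerate}
\end{lemma}

We take $\mu_j=\rho\xi_j$. For small $\rho$, the span of the vectors $\va(\mu_j)$ is governed by polynomial interpolation at the $\xi_j$, as is familiar from flat limits of kernel matrices \cite{BU,DB}. The cubics that vanish at all the $\xi_j$ are $(1-|x|^2)\ip{u}{x}$ with $u\in\R^d$. They vanish on the whole unit sphere, and their only common zero inside it is the origin. The next proposition transfers this shape to $J$.

\begin{proposition}\label{prop:landscape}
Let $\mu_j=\rho\xi_j$. Suppose that the frequency vectors and the translation vectors are each $(T,\chi)$-regular, and that $\rho T\le\chi k^{-3/2}$. Set
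\[
h=\frac{\chi(\rho T)^3}{48\sqrt k}.
\]
Then $\sigma_k(\mathcal A)$ and $\sigma_k(\mathcal B)$ are at least $12h/\sqrt k$, and
\[
J(\rho x)\le2h\quad\text{if }|x|=1,\qquad\qquad J(\rho x)\ge9h|x|\quad\text{if }|x|\le\tfrac12 .
\]
\end{proposition}

\subsection{Sample Complexity}

\begin{theorem}[Shielded mean]\label{thm:shield}
In the setting of Proposition~\ref{prop:landscape}, let $\rho\le1$, $\delta\in(0,1)$, $0<\gamma\le1/(4T^2)$ and
\[
n\ge n_0:=e^{4T^2}h^{-14}/\delta .
\]
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] No descent path that starts at a point with $|x|\ge\rho$ meets $B(\mu_k,\rho/2)$.
\item[(ii)] The objective $f$ has a strict local minimizer $\hat\mu$ with $|\hat\mu-\mu_k|\le\rho h^2\sqrt{n_0/n}$. The iteration \eqref{eq:gd} converges linearly to $\hat\mu$ from every point of $B(\mu_k,\rho h^2)$.
\end{enumerate}
Consequently,
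\begin{equation}\label{eq:miss}
\mathbb P\bigl(\text{some descent path from a sample meets }B(\mu_k,\rho/2)\bigr)\le\delta+n\,(e\rho^2/d)^{d/2}.
\end{equation}
Conversely, if also $n\ge2k\log(1/\delta)\,(d/(\rho^2h^4))^{d/2}$, then some run converges to $\hat\mu$ with probability at least $1-2\delta$.
\end{theorem}

\begin{corollary}\label{cor:shield}
Let $d$ be sufficiently large and $\mu_j=\rho\xi_j$ with $\rho=d^{-26}$. Let $1/d\le T\le\sqrt d$, $0<\gamma\le1/(4T^2)$ and $L,M\ge d+k$. Draw all design vectors independently and uniformly from $B(0,T)$. There is $n_1=d^{C}e^{4T^2}$ such that each of the following holds with probability at least $1-4/d$.
\begin{enumerate}
\item[(i)] If $n\ge n_1$, then $f$ has a strict local minimizer within $\rho\sqrt{n_1/n}$ of $\mu_k$.
\item[(ii)] If $n_1\le n\le d^{\,d}$, then no descent path from a sample comes within $\rho/2$ of $\mu_k$.
\item[(iii)] If $n\ge d^{Cd}$, then some run converges to a point within $1/n_1$ of $\mu_k$.
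\end{enumerate}
\end{corollary}

For $T=O(\sqrt{\log d})$, the threshold $n_1$ is polynomial in $d$. The objective then locates $\mu_k$ at the parametric rate with a polynomial constant, and the exponential cost is due to initialization alone.

\begin{remark}[Small samples]
Sampling noise cannot rescue the method when $n<n_1$. Translating the data multiplies $\hat Y$ on both sides by diagonal unitary matrices, and so translates $f$ and every run. Suppose that ties and stopping are handled in a translation-equivariant way. Write $x_i=\mu_{j_i}+g_i$, and let $\bar g\sim\mathcal N(0,I_d/n)$ be the average of the $g_i$. Each output equals $\bar g$ plus a function of the design and of $(x_i-\bar g)_i$, which are independent of $\bar g$. By Lemma~\ref{lem:ball}, the probability that one of the $n$ outputs is within $1/n_1$ of $\mu_k$ is at most
\[
n\bigl(en/(dn_1^2)\bigr)^{d/2}\le(e/d)^{d/2}.
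\]
Hence the smallest sample size at which the method locates $\mu_k$ to accuracy $1/n_1$ with probability $1/2$ is $\exp(\Theta(d\log d))$.
\end{remark}

\section{Sharp Bounds on the Regular Simplex}\label{sec:simplex}
Now let $k=d+1$, and identify $\R^d$ with $H=\{z\in\R^k:\sum_jz_j=0\}$. Let $\Pi$ be the orthogonal projector onto $H$, and take
\[
\mu_j=b\,\Pi e_j,\qquad b=\Delta/\sqrt2 .
\]
These points form a regular simplex with edge length $\Delta$ and centroid $0$. Adding an independent $\mathcal N(b/\sqrt k,1)$ coordinate orthogonal to $H$ turns the means into the orthogonal vectors $be_j$. Thus \cite{HK} learns this mixture in polynomial time whenever $\Delta$ is at least inverse-polynomial.

All design vectors are drawn independently from $\mathcal N(0,\tau^2I_d)$. We call $\tau$ the \textbf{bandwidth} and assume $0<\gamma\le1/(4\tau^2)$. We say that the experiment is \textbf{resolved} if
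\begin{equation}\label{eq:resolved}
\min\{L,M,n\}\ge N^{C_0},\qquad N=N(\tau):=\frac{k\,e^{\tau^2d}}{\min\{1,\tau\Delta\}},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The factor $e^{\tau^2d}$ reflects the variance of $\hat y(t)$, which is about $e^{|t|^2}/n$. A factor of this kind appears in all the finite-sample guarantees of \cite{LZ} for the Fourier estimators. If $\tau^2d=O(\log d)$ and $\tau\Delta\ge d^{-O(1)}$, then \eqref{eq:resolved} is a polynomial requirement.

\subsection{The Limiting Score}
We work in the variable $z=\tau x$, and put
\[
\lambda=\tau b,\qquad m_j=\lambda\Pi e_j,\qquad\beta=e^{\lambda^2}-1,\qquad\nu=\frac{k}{k+\beta}.
\]
Let $g$ be a standard Gaussian vector in $H$. The \textbf{limiting score} $s(z)$ is the squared $L^2$ norm of the projection of $e^{\iota\ip gz}$ onto the span of the $e^{\iota\ip{g}{m_j}}$. Comparing with the projection onto $e^{\iota\ip{g}{m_1}}$ alone gives
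\begin{equation}\label{eq:srange}
e^{-|z-m_1|^2}\le s(z)\le1 .
\end{equation}

\begin{lemma}\label{lem:formula}
For $z\in H$, let $u_j=e^{\lambda z_j}$, $\bar u=\frac1k\sum_ju_j$ and $w=\Pi u$. With $\circ$ the entrywise product, define
\[
S=\frac{|w|^2}{\beta}+\nu\bar u^2,\qquad V=\frac\lambda\beta\bigl[(2-\nu)\bar u\,w+\Pi(w\circ w)\bigr].
\]
Then $s(z)=e^{\lambda^2/k-|z|^2}S$ and $\nabla s(z)=2s(z)\,(V/S-z)$.
\end{lemma}

In a resolved experiment, a step of the actual algorithm moves $z$ part of the way toward a point very close to $V/S$.

\begin{proposition}\label{prop:approx}
Suppose that $\tau^2\le1/8$, $\Delta\le\sqrt d$ and the experiment is resolved. Set $R=3+20\tau\sqrt d$. With probability at least $1-1/d$, the iteration \eqref{eq:gd} has the following form at every $z\in B(0,R)$:
\begin{equation}\label{eq:step}
z^+=(1-p)z+p\Bigl(\frac VS+\ve\Bigr),\qquad p=2\gamma\tau^2s(z)\in\bigl(0,\tfrac12\bigr],\qquad|\ve|\le N^{-7}.
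\end{equation}
\end{proposition}

\subsection{Collapse to the Centroid and the Best Bandwidth}
Each mean has one coordinate comparable to its norm. If $\Delta\ll\sqrt d$, all coordinates of a sample are small compared with its norm, except with exponentially small probability. We show that \eqref{eq:step} preserves a form of this property while it shrinks the norm.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $\theta=\frac14e^{-60-30\tau^2\Delta^2}$. Suppose that the experiment is resolved and that
\[
\Delta\le\theta\sqrt d/20,\qquad n\le\exp(\theta^2d/1600).
\]
Then, with probability at least $1-2/d$, every run stays at distance more than $\Delta/3$ from all the means, and eventually remains in $B(0,\Delta/100)$.
\end{theorem}

If the frequencies have bounded typical length, that is, $\tau^2d=O(1)$, and $\Delta\le\sqrt d$, then $\theta$ is bounded below and the collapse persists up to $n=e^{cd}$. A larger bandwidth makes $\theta$ smaller and $N(\tau)$ larger. The balance is described by
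\[
\mathcal E(d,\Delta)=\frac{d}{1+\Delta^2}\,\log\Bigl(2+\min\Bigl\{\Delta^2,\frac d{\Delta^2}\Bigr\}\Bigr).
\]

\begin{theorem}[Best bandwidth]\label{thm:sharp}
There are absolute constants $c,C>0$ such that the following hold for $0<\Delta\le c\sqrt d$.
\begin{enumerate}
\item[(i)] If $n\le\exp(c\,\mathcal E(d,\Delta))$, then the conclusion of Theorem~\ref{thm:collapse} holds for every bandwidth and every resolved experiment.
\item[(ii)] If $\Delta\ge C$, there is a bandwidth with $N(\tau)\le k\exp(C\,\mathcal E(d,\Delta))$ for which every resolved experiment succeeds: with probability at least $1-2/d$, for each $j$ some run eventually remains in $B(\mu_j,\Delta/100)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The resulting rates]
Let $C\le\Delta\le c\sqrt d$, and let $n_\star$ be the smallest sample size of a resolved experiment that succeeds with probability at least $1/2$. Theorem~\ref{thm:sharp} and \eqref{eq:resolved} give
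\[
\log n_\star\asymp\log d+\mathcal E(d,\Delta).
\]
Thus $n_\star=\exp(\Theta(d))$ at constant separation, and $n_\star=\exp(\Theta(d^{1-2a}\log d))$ when $\Delta=d^a$ for a fixed $a\in(0,1/2)$. Moreover, $n_\star$ is polynomial in $d$ if and only if $\Delta^2\gtrsim d\log\log d/\log d$.
\end{remark}

\begin{remark}[Cases not covered]
On the simplex we prove nothing for unresolved experiments, such as those with $L=O(k)$. Theorem~\ref{thm:shield} covers $L=O(k)$, but excludes designs that lie on a cubic hypersurface, such as frequencies of equal length. Neither result covers long steps that can cross a ridge of $f$, or starting points other than the samples.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BU} S. Barthelm\'e and K. Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.}, 42, 2021.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 7, 1973.
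\bibitem{DB} N. Diab and D. Batenkov. Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution. arXiv:2407.10600, 2024.
\bibitem{FL} A. Fannjiang and W. Li. Multidimensional Gradient-MUSIC: a global nonconvex optimization framework for optimal resolution. arXiv:2603.27379, 2026.
\bibitem{FLL} A. Fannjiang, W. Li, and W. Liao. Optimality of Gradient-MUSIC for spectral estimation. arXiv:2504.06842, 2025.
\bibitem{GN} \'E. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.
\bibitem{HK} D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In \emph{ITCS}, 2013.
\bibitem{Jin} C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In \emph{NIPS}, 2016.
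\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LZ} X. Liu and H. Zhang. Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657, 2026.
\bibitem{Qiao} M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415, 2022.
\bibitem{RV} O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. In \emph{FOCS}, 2017.
\bibitem{Schmidt} R. Schmidt. Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.}, 34, 1986.
\bibitem{Zhang} Y. Zhang, M. Zhou, W. Xu, M. Fazel, and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Propositions and Theorems}\label{app:proofs}
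We use the following bound twice. If $q$ is a homogeneous polynomial of degree $j$ and $g\sim\mathcal N(0,I_d)$, then
\begin{equation}\label{eq:fischer}
\|q\|_*^2\le\E|q(g)|^2\le\E|g|^{2j}\max_{|x|=1}|q(x)|^2 .
\end{equation}
The first inequality holds because the degree-$j$ part of the Hermite expansion of $q$ is $\sum_\alpha q_\alpha H_\alpha$, and $\E H_\alpha(g)^2=\alpha!$.

\subsection{Proof of Proposition~\ref{prop:regular}}
\begin{proof}
Assume $T=1$ and put $D=d+k\le Cd^3$. Restricting a real cubic $p$ to the diameters of the unit ball shows that its homogeneous parts are bounded on the sphere by $C\sup_{B(0,1)}|p|$. By \eqref{eq:fischer}, $\sup_{B(0,1)}|p|\ge cd^{-3/2}\|p\|_*$. Lemma~\ref{lem:remez} now gives
\begin{equation}\label{eq:anti}
\mathbb P\bigl(|p(t_1)|\le cd^{-3/2}u\bigr)\le4du^{1/3}\qquad\text{for }\|p\|_*=1,\ u>0 .
\end{equation}

Consider the $D\times D$ matrix $\Phi$ with rows $(t_l^\alpha/\sqrt{\alpha!})_{|\alpha|\le3}$, $l\le D$. It maps the vector $(\sqrt{\alpha!}\,p_\alpha)_\alpha$, of length $\|p\|_*$, to $(p(t_l))_{l\le D}$. A unit vector orthogonal to all rows but the $l$-th defines a cubic $p_l$ that is independent of $t_l$. The distance from row $l$ to the span of the others is at least $|p_l(t_l)|$.

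Take $u=(\delta/(8dD))^3$ in \eqref{eq:anti}. With probability at least $1-\delta/2$, all $D$ distances are at least $cd^{-3/2}u$. The columns of $\Phi^{-1}$ have lengths reciprocal to these distances, so $\sigma_D(\Phi)\ge cd^{-3/2}u/\sqrt D$.

Form $\lfloor L/D\rfloor\ge L/(2D)$ disjoint blocks of $D$ frequencies. By Markov's inequality, with probability at least $1-\delta$ at least half of the blocks satisfy this bound. The family is then regular with $\chi=cd^{-3/2}u/(2D)\ge c\delta^3d^{-17}$. The blocks are real matrices, so the bound also holds for complex cubics.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:points}}
\begin{proof}
Let $\mathcal V$ be the space spanned by the real homogeneous polynomials of degrees two and three. It has dimension $k-1$. By parity and homogeneity, restriction to the unit sphere is injective on $\mathcal V$. Every real cubic agrees on the sphere with an element of $\mathcal V$, obtained by multiplying its affine part by $|x|^2$.

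Fix a basis $(\varphi_i)$ of $\mathcal V$, and choose unit vectors $\xi_1,\dots,\xi_{k-1}$ that maximize $|\det[\varphi_i(\xi_j)]|$. The maximum is positive. Let $q_1,\dots,q_{k-1}\in\mathcal V$ be the Lagrange basis at these points. Cramer's rule and maximality give $|q_j|\le1$ on the sphere, which proves (c). The even and odd parts of $q_j$ are then also bounded by $1$ on the sphere, which proves (b).

For $j<k$ we have $q_j(0)=0$, and \eqref{eq:fischer} gives
\[
\|q_j\|_*^2\le\E|g|^4+\E|g|^6=d^3+7d^2+10d\le9k,
\]
since $6k=d^3+6d^2+5d+6$. Take $q_k=1-|x|^2$, for which $\|q_k\|_*^2=1+2d\le9k$. Finally, on a great circle $q_j$ is a trigonometric polynomial of degree at most three. By Bernstein's inequality its derivative is at most $3$ in absolute value. Two of the points on the sphere are therefore at angle at least $1/3$, hence at distance at least $2\sin(1/6)>1/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:landscape}}
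\begin{proof}
\textbf{Step 1 (Taylor expansion).}
Put $\varepsilon=\rho T\le\chi k^{-3/2}\le1$. For a finitely supported complex measure $\sigma$, write $\sigma(q)=\int q\,d\sigma$ and
\[
\va(\sigma)=\int\va(\rho y)\,d\sigma(y),\qquad
m(\sigma)^2=\sum_{|\alpha|\le3}\frac{|\sigma(y^\alpha)|^2}{\alpha!},\qquad
r(\sigma)=\frac{\varepsilon^4}{24}\int|y|^4\,d|\sigma|(y).
\]
By Cauchy--Schwarz, $|\sigma(q)|\le\|q\|_*m(\sigma)$ for every cubic $q$. The $l$-th entry of $\sqrt L\,\va(\sigma)$ differs by at most $r(\sigma)$ from $p(t_l/T)$, where
\[
p(t)=\sum_{|\alpha|\le3}\frac{(\iota\varepsilon)^{|\alpha|}\sigma(y^\alpha)}{\alpha!}\,t^\alpha,\qquad\|p\|_*\ge\varepsilon^3m(\sigma).
\]
Regularity therefore gives
\begin{equation}\label{eq:taylor}
|\va(\sigma)|\ge\chi\varepsilon^3m(\sigma)-r(\sigma).
\end{equation}
If $m(\sigma)=0$, then $p=0$ and $|\va(\sigma)|\le r(\sigma)$.

\textbf{Step 2 (On the sphere).}
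For $|x|=1$, take $\sigma=\delta_x-\sum_{j<k}q_j(x)\delta_{\xi_j}$. Lemma~\ref{lem:points}(c) gives $m(\sigma)=0$, and hence $J(\rho x)\le|\va(\sigma)|\le\varepsilon^4k/24\le2h$.

\textbf{Step 3 (Inside the sphere).}
Let $0<|x|\le1/2$, let $\sigma=\delta_x-\sum_{j\le k}c_j\delta_{\xi_j}$ with arbitrary complex $c_j$, and write $m=m(\sigma)$. The cubic $q(y)=(1-|y|^2)\ip{x/|x|}{y}$ vanishes at every $\xi_j$, and $\|q\|_*^2=2d+5\le9k$. Thus
\[
\tfrac34|x|\le\sigma(q)\le3\sqrt k\,m .
\]
For $j<k$ we have $c_j=q_j(x)-\sigma(q_j)$, so $|c_j|\le\frac34|x|+3\sqrt k\,m\le6\sqrt k\,m$. The atom at the origin does not contribute to $r(\sigma)$, and $|x|^4\le6\sqrt k\,m$. Hence $r(\sigma)\le\varepsilon^4k^{3/2}m/4\le\chi\varepsilon^3m/4$. By \eqref{eq:taylor},
\[
|\va(\sigma)|\ge\tfrac34\chi\varepsilon^3m\ge\frac{3\chi\varepsilon^3|x|}{16\sqrt k}=9h|x|.
\]
The minimum of the left side over the $c_j$ is $J(\rho x)$.

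\textbf{Step 4 (Singular values).}
For $\sigma=\sum_jc_j\delta_{\xi_j}$ we have $|c_j|=|\sigma(q_j)|\le3\sqrt k\,m(\sigma)$. So the vector $\mathbf c=(c_j)$ has $|\mathbf c|\le3k\,m(\sigma)$, and $r(\sigma)\le\chi\varepsilon^3m(\sigma)/4$. By \eqref{eq:taylor}, $|\mathcal A\mathbf c|\ge\chi\varepsilon^3|\mathbf c|/(4k)=12h|\mathbf c|/\sqrt k$. The same argument applies to $\mathcal B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shield} and Corollary~\ref{cor:shield}}
\begin{proof}[Proof of Theorem~\ref{thm:shield}]
\textbf{Step 1 (Subspace error).}
Note that $h\le k^{-5}$. Apply Lemma~\ref{lem:subspace} with $\kappa\le e^{4T^2}$ and the singular value bounds of Proposition~\ref{prop:landscape}. With probability at least $1-\delta$,
\[
\eta:=\|\hat P-P\|\le\frac{k^2}{72h^2}\,\frac{e^{2T^2}}{\sqrt{n\delta}}\le h^4\sqrt{n_0/n}\le h^4 .
\]
We work on this event.

\textbf{Step 2 (The barrier).}
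Since $|\hat J-J|\le\eta\le h$, we have $\hat J\le3h$ on the sphere of radius $\rho$ and $\hat J\ge\frac72h$ on the sphere of radius $\rho/2$. A curve from $\{|x|\ge\rho\}$ to $B(0,\rho/2)$ meets the first sphere and later the second. It is therefore not a descent path. This proves (i).

\textbf{Step 3 (The hidden minimizer).}
Put $F(x)=J(\rho x)^2$ and $\hat F(x)=f(\rho x)$. For a Hermitian matrix $Q$, every derivative of order $j$ of $\va(\rho x)^*Q\va(\rho x)$ along unit vectors is at most $(2\rho T)^j\|Q\|\le2^j\|Q\|$ in absolute value. We have $F(0)=0$ and $F(x)\ge81h^2|x|^2$ near $0$. Hence $\nabla F(0)=0$ and $\nabla^2F(0)\succeq162h^2I$. It follows that $|\nabla\hat F(0)|\le2\eta$ and
\[
\nabla^2\hat F(x)\succeq(162h^2-8|x|-4\eta)I\succeq100h^2I\qquad\text{for }|x|\le3h^2 .
\]
Let $\hat x$ minimize $\hat F$ over $B(0,3h^2)$. From $\hat F(\hat x)\le\hat F(0)$ we get $50h^2|\hat x|^2\le2\eta|\hat x|$, so $|\hat x|\le\eta/h^2\le h^2\sqrt{n_0/n}$. Thus $\hat x$ is an interior point, and $\hat\mu=\rho\hat x$ is a strict local minimizer of $f$.

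The ball $B(\hat\mu,2\rho h^2)$ contains $B(0,\rho h^2)$ and lies in $B(0,3\rho h^2)$. On it, $100h^2\rho^{-2}I\preceq\nabla^2f\preceq4T^2I$. So \eqref{eq:gd} is a strict contraction of this ball with fixed point $\hat\mu$. This proves (ii).

\textbf{Step 4 (Counting samples).}
By Lemma~\ref{lem:ball}, a sample lies in $B(0,\rho)$ with probability at most $(e\rho^2/d)^{d/2}$. Together with (i), this gives \eqref{eq:miss}. By the same lemma, a sample lies in $B(0,\rho h^2)$ with probability at least $(\rho^2h^4/d)^{d/2}/(2k)$. Together with (ii), this gives the converse.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shield}]
Take $\delta=1/d$. By Proposition~\ref{prop:regular}, with probability at least $1-2/d$ both families are regular with $\chi=cd^{-20}$. For large $d$ we have $k\le d^3$, so $\rho T\le d^{-25}\le\chi k^{-3/2}$. Also $h\ge d^{-C}$, so $n_0\le n_1$ for a suitable exponent in $n_1$. The three claims now follow from Theorem~\ref{thm:shield}. For (ii) we use $d^{\,d}(ed^{-53})^{d/2}\le1/d$, and for (iii) we use $n_1\le d^Ce^{4d}$.
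\end{proof}

\subsection{Proof of Lemma~\ref{lem:formula}}
\begin{proof}
Let $K(y)=\E e^{\iota\ip gy}=e^{-|y|^2/2}$. Then $s(z)=\mathbf k^{\mathrm T}G^{-1}\mathbf k$, where $\mathbf k_j=K(z-m_j)$ and $G_{ij}=K(m_i-m_j)$. Since $\ip{z}{m_j}=\lambda z_j$ and $\ip{m_i}{m_j}=\lambda^2(\delta_{ij}-1/k)$,
\[
\mathbf k=e^{-(|z|^2+|m_1|^2)/2}\,u,\qquad G=e^{-|m_1|^2-\lambda^2/k}\,(\beta I+\one\one^{\mathrm T}).
\]
The matrix $\beta I+\one\one^{\mathrm T}$ has eigenvalue $\beta$ on $H$ and $\beta+k$ on $\one$. This gives the formula for $s$. Half the gradient of $S$ along $H$ is $\lambda\Pi(u\circ w/\beta+\nu\bar u\,u/k)$. Substituting $u=\bar u\one+w$ and $\nu/k=(1-\nu)/\beta$ turns this into $V$, which gives the formula for $\nabla s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}
\begin{proof}
Put $n'=\min\{L,M,n\}$. In this proof, $X\lesssim Y$ means $X\le N^CY$ with $C$ independent of $C_0$. Since $\lambda^2\le\tau^2d\le\log N$, we have $R\lesssim1$. By \eqref{eq:srange}, $1/s\lesssim1$ on $B(0,R)$. Let $K,G,\mathbf k$ be as in the preceding proof. The smallest eigenvalue of $G$ is $1-e^{-\lambda^2}\ge N^{-2}$.

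\textbf{Step 1 (The design).}
Let $g_l=t_l/\tau$, $K_L(y)=\frac1L\sum_le^{\iota\ip{g_l}{y}}$ and $R'=R+1+\lambda$. The functions $\cos-1$ and $\sin$ are $1$-Lipschitz and vanish at zero. Symmetrization and the contraction inequality \cite[Theorem~4.12]{LT} give, with independent random signs $\epsilon_l$,
\[
\E\sup_{|y|\le R'}|K_L(y)-K(y)|\le CR'\,\E\Bigl|\frac1L\sum_l\epsilon_lg_l\Bigr|\le CR'\sqrt{d/L}.
\]
The same holds for the translation vectors. The quantity $\kappa$ of Lemma~\ref{lem:subspace} has mean $(1-4\tau^2)^{-d/2}\le e^{4\tau^2d}$. By Markov's inequality, with probability at least $1-1/(2d)$, both kernel errors are $\lesssim n'^{-1/2}$, and
\[
\kappa\lesssim1,\qquad\frac1L\sum_l|g_l|^4\lesssim1 .
\]

\textbf{Step 2 (The score).}
The entries of $\mathcal A^*\mathcal A$ are $K_L(m_j-m_i)$, and those of $\mathcal A^*\va(z/\tau)$ are $K_L(z-m_j)$. For $|z|\le R+1$, these two arrays differ from $G$ and $\mathbf k$ by $\lesssim n'^{-1/2}$ in norm. If $C_0$ is large, it follows that $\sigma_k(\mathcal A)^2\ge N^{-2}/2$, and likewise for $\mathcal B$. Since $P=\mathcal A(\mathcal A^*\mathcal A)^{-1}\mathcal A^*$, we obtain
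\[
\bigl||P\va(z/\tau)|^2-s(z)\bigr|\lesssim n'^{-1/2}.
\]
Lemma~\ref{lem:subspace} with $\delta=1/(2d)$ gives $\|\hat P-P\|\lesssim n'^{-1/2}$. So, with total probability at least $1-1/d$, the score $\hat s(z)=1-f(z/\tau)$ satisfies $|\hat s-s|\lesssim n'^{-1/2}$ on $B(0,R+1)$.

\textbf{Step 3 (The gradient).}
By the product rule, $\|\nabla^2\hat s\|\le4(\frac1L\sum_l|g_l|^4)^{1/2}\lesssim1$, and similarly $\|\nabla^2s\|\le4\sqrt3$. Difference quotients with increment $n'^{-1/4}$ give $|\nabla\hat s-\nabla s|\lesssim n'^{-1/4}$ on $B(0,R)$. In the variable $z$, the iteration is $z^+=z+\gamma\tau^2\nabla\hat s(z)$. By Lemma~\ref{lem:formula}, this is \eqref{eq:step} with $\ve=(\nabla\hat s-\nabla s)/(2s)$. Hence $|\ve|\lesssim n'^{-1/4}$, and so $|\ve|\le N^{-7}$ if $C_0$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
\begin{proof}
Put $\Gamma=e^{30(1+\lambda^2)}$, so that $\theta=1/(4\Gamma^2)$, and put $D=2+\lambda\le R$. The hypotheses give $\max\{1,\tau^2d\}\le\log n\le\theta^2d/1600$. Hence $\tau^2\le1/8$ and $\Gamma\le k\le N$. We work on the event of Proposition~\ref{prop:approx}. Since $\min\{1,\lambda\}\ge1/N$,
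\begin{equation}\label{eq:esmall}
|\ve|\le N^{-7}\le\frac{\theta\min\{1,\lambda\}^3}{12\Gamma}.
\end{equation}
Let $\osc(z)=\max_iz_i-\min_iz_i$. This is a seminorm, and $\osc(z)\le\sqrt2|z|$. Write $r=|z|$ and $o=\osc(z)$, and write $r^+,o^+$ for their values at $z^+$. We show that the set
\begin{equation}\label{eq:trap}
\mathcal T=\Bigl\{z\in H:\ r\le R,\quad o\le\tfrac\theta2r+2D,\quad o\le\theta(\lambda+r)\Bigr\}
\end{equation}
contains all the rescaled samples and is mapped into itself by \eqref{eq:step}.

\textbf{Step 1 (The samples).}
A sample has the form $x=\mu_j+\Pi g$ with $g\sim\mathcal N(0,I_k)$. Except with probability $2ke^{-\theta^2d/800}+2e^{-d/8}\le4k/n^2$,
\[
\|g\|_\infty\le\theta\sqrt d/20,\qquad\sqrt d/2\le|\Pi g|\le2\sqrt d .
\]
Since $b\le\theta\sqrt d/20$, we then have $0.45\sqrt d\le|x|\le3\sqrt d$ and $\osc(x)\le0.15\,\theta\sqrt d\le\theta|x|/2$. So $\tau x\in\mathcal T$. This holds for all samples except with probability $4k/n\le1/d$.

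\textbf{Step 2 (The first two constraints).}
We have $\lambda^2\le\beta\le k$, and so $\nu\ge1/2$. The definition of $S$ gives $|w|^2\le\beta S$ and $2\bar u|w|\le\sqrt{2\beta}\,S$. Therefore
\[
|V|\le\frac\lambda\beta\bigl(2\bar u|w|+|w|^2\bigr)\le(\sqrt2+\lambda)S,\qquad|V/S+\ve|\le D .
\]
Let $z\in\mathcal T$. By \eqref{eq:step},
\begin{equation}\label{eq:coarse}
|r^+-(1-p)r|\le pD,\qquad o^+\le(1-p)o+\sqrt2\,pD .
\end{equation}
Hence $r^+\le R$, and $o^+-\frac\theta2r^+\le2(1-p)D+(\sqrt2+\frac\theta2)pD\le2D$.

\textbf{Step 3 (The third constraint for large $r$).}
If $r\ge9D/\theta$, then \eqref{eq:coarse} gives $r^+\ge4D/\theta$. By Step 2, $o^+\le\frac\theta2r^++2D\le\theta r^+$. In this case we also have $r^+\le(1-p/2)r$.

\textbf{Step 4 (Linearization for small $r$).}
Suppose that $r<9D/\theta$. Then $o\le7D$, so $\omega:=\lambda o\le14(1+\lambda^2)$. The coordinates of $z$ sum to zero, so every $u_j$ lies in $[e^{-\omega},e^\omega]$, and $\bar u\ge1$ by Jensen's inequality. By the mean value theorem, $u_i-u_j=\lambda(z_i-z_j)u_{ij}$ for some $u_{ij}\in[e^{-\omega},e^\omega]$. Set
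\[
\bar c=(2-\nu)\lambda^2/\beta\le2,\qquad W=V-\bar cz,\qquad\phi=S-\bar c .
\]
The definition of $V$ gives
\[
V_i-V_j=\frac{\lambda^2}\beta(z_i-z_j)\bigl(u_{ij}u_i+u_{ij}u_j-\nu u_{ij}\bar u\bigr).
\]
Each of $u_{ij}u_i$, $u_{ij}u_j$ and $u_{ij}\bar u$ is within $2\omega e^{2\omega}$ of $1$. Hence $|W_i-W_j|\le\psi|z_i-z_j|$, where
\begin{equation}\label{eq:psi}
\psi:=6\omega e^{2\omega}\le\Gamma\lambda o\le\Gamma\theta\lambda(\lambda+r).
\end{equation}
Every $y\in H$ satisfies $|y|^2=\frac1{2k}\sum_{i,j}(y_i-y_j)^2$. It follows that $\osc(W)\le\psi o$, $|W|\le\psi r$ and $|w|\ge\lambda e^{-\omega}r$.

Next, $e^{-\lambda^2}\le\lambda^2/\beta\le2/(2+\lambda^2)$ and $1-\nu\le\beta/k$. Since $k\ge\Gamma\ge4(2+\lambda^2)e^{\lambda^2}$,
\[
\nu-\bar c=1-\frac{\lambda^2}\beta-(1-\nu)\Bigl(1+\frac{\lambda^2}\beta\Bigr)\ge\frac{\lambda^2}{2+\lambda^2}-\frac{2\beta}k\ge\frac{\lambda^2}{2(2+\lambda^2)} .
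\]
Therefore
\begin{equation}\label{eq:phi}
\phi\ge e^{-\lambda^2-2\omega}r^2+\frac{\lambda^2}{2(2+\lambda^2)}\ge\frac{(\lambda+r)^2}{\Gamma}.
\end{equation}
From \eqref{eq:psi}, \eqref{eq:phi} and $\Gamma^2\theta=1/4$ we get $\psi(\lambda+r)\le\lambda\phi/4$. Also $S/\phi=1+\bar c/\phi\le1+2\Gamma/\lambda^2$. Together with \eqref{eq:esmall}, these bounds give
\begin{equation}\label{eq:three}
\osc(W)\le\frac{\theta\lambda\phi}4,\qquad|W|\le\frac{\min\{\lambda,r\}\,\phi}4,\qquad S|\ve|\le\frac{\theta\lambda\phi}4 .
\end{equation}

\textbf{Step 5 (The third constraint for small $r$).}
With $q=p\phi/S\in(0,1/2]$, the iteration reads
\[
z^+=(1-q)z+q\,\frac{W+S\ve}{\phi}.
\]
By \eqref{eq:three} and $o-\theta r\le\theta\lambda$,
\[
o^+-\theta r^+\le(1-q)\theta\lambda+\frac q\phi\bigl(\osc(W)+\theta|W|+2S|\ve|\bigr)\le\theta\lambda .
\]
Thus $z^+\in\mathcal T$. Moreover, $r^+\le(1-q)r+q(r+\theta\lambda)/4$.

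\textbf{Step 6 (Conclusion).}
All iterates of all runs lie in $\mathcal T$. A point within $\lambda/2$ of some $m_j$ has $o\ge\lambda/4$ and $r\le3\lambda/2$, so it is not in $\mathcal T$. In the original variable, the runs stay at distance at least $b/2>\Delta/3$ from the means.

By Steps 3 and 5, each step satisfies $r^+-\theta\lambda\le(1-q')(r-\theta\lambda)$, with $q'=p/2$ or $q'=3q/4$. By \eqref{eq:srange} and the bound on $S/\phi$, $q'$ is bounded away from zero on $\mathcal T$. Hence $\limsup r\le\theta\lambda$ along each run. In the original variable this radius is $\theta b<\Delta/100$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Put $\ell=2+\min\{\Delta^2,d/\Delta^2\}$.

\begin{proof}[Proof of (i)]
In a resolved experiment $\tau^2d\le\log n\le c\,\mathcal E$, so $\tau^2\Delta^2\le c\log\ell$. If $c\le1/120$, this gives $\theta\ge c_1\ell^{-1/4}$ with $c_1=e^{-60}/4$. Since $d/\Delta^2\ge c^{-2}$, we have $\ell\le2d/\Delta^2$. For small $c$ it follows that
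\[
\theta\sqrt d/\Delta\ge c_1\bigl(d/(2\Delta^2)\bigr)^{1/4}\ge20 .
\]
Next, $1+\Delta^2\ge\ell/2$ and $\log\ell\le\sqrt\ell$. For small $c$ this gives $\log n\le2cd\ell^{-1/2}\le\theta^2d/1600$. So Theorem~\ref{thm:collapse} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
\textbf{Step 1 (The bandwidth).}
Choose $\tau$ so that $\lambda^2=C_1\log\ell$, where $C_1$ is a large absolute constant. Then $\lambda$ is as large as we wish. Since $\min\{b,\sqrt d/b\}\le\sqrt{2\ell}$, we may also assume that
\[
\Lambda:=e^{\lambda^2/16}/\lambda\ge\max\bigl\{1,\ 2\min\{b,\sqrt d/b\}\bigr\}.
\]
If $C$ is large in terms of $C_1$, the condition $C\le\Delta\le c\sqrt d$ ensures that $k$ is large and that $\tau^2=2\lambda^2/\Delta^2\le1/8$. Moreover $\tau\Delta\ge1$ and $\tau^2d\le4C_1\mathcal E$, which gives the bound on $N(\tau)$. We work on the event of Proposition~\ref{prop:approx}. By symmetry it suffices to treat $j=1$.

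\textbf{Step 2 (A region of attraction).}
Every $z\in H$ has an orthogonal decomposition $z=y\,\Pi e_1+v$, with $v\in H$ and $v_1=0$. The set
\[
\Omega=\bigl\{z:\ |z|\le R,\quad y\ge3\lambda/4,\quad\|v\|_\infty\le y/4,\quad|v|\le\Lambda y\bigr\}
\]
is convex and contains $B(m_1,\lambda/100)$.

Let $z\in\Omega$ and $X=e^{\lambda y}\ge e^{3\lambda^2/4}$. Both $V$ and $S$ are homogeneous of degree two in $u$. To compute $V/S$ we may therefore normalize $u_1=1$. With exponentials taken entrywise, this gives
\[
u=e_1+\one/X+u',\qquad u'=(e^{\lambda v}-\one-e_1)/X .
\]
For $\lambda\ge8$ we have $e^{\lambda^2/16}\le X^{1/8}$ and $y\le X^{1/8}$. Hence $|e^{\lambda v}-\one|\le\lambda|v|X^{1/4}\le X^{1/2}$, and $|u'|\le2X^{-1/2}$.

Put $\epsilon=1/k+e^{-\lambda^2/4}$. Then $w=\Pi e_1+O(\epsilon)$ and $0<\bar u\le1/k+1/X+2/\sqrt{kX}$. Since $\beta\nu\le\min\{\beta,k\}$,
\[
\beta\nu\bar u^2\le3\bigl(1/k+\beta/X^2+4/X\bigr)=O(\epsilon).
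\]
Also $\Pi(\Pi e_1\circ\Pi e_1)=(1-2/k)\Pi e_1$. Therefore $\beta S=1+O(\epsilon)$ and $\beta V/\lambda=\Pi e_1+O(\epsilon)$, with absolute implied constants. As $\lambda$ and $k$ are large,
\[
|V/S+\ve-m_1|\le\lambda/100\qquad\text{on }\Omega .
\]
By \eqref{eq:step} and convexity, $z^+\in\Omega$, and
\[
|z^+-m_1|-\lambda/100\le(1-p)\bigl(|z-m_1|-\lambda/100\bigr).
\]
Here $p$ is bounded away from zero on $\Omega$. A run that starts in $\Omega$ thus has $\limsup|x-\mu_1|\le b/100<\Delta/100$.

\textbf{Step 3 (A sample in $\Omega$).}
For a rescaled sample from the first component, $y=\tau(b+\zeta)$ and $v=\tau g'$. Here $\zeta\sim\mathcal N(0,k/d)$, and $g'$ is an independent standard Gaussian vector in $\{v\in H:v_1=0\}$. With probability at least $1/2$, $|g'|\le2\sqrt d$ and $\|g'\|_\infty\le3\sqrt{\log k}$. Suppose also that
\[
\zeta_0\le\zeta\le\zeta_0+1,\qquad\zeta_0=12\sqrt{\log k}+\sqrt d/b .
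\]
Then $|z|\le17\tau\sqrt d\le R$, $y\ge\lambda$ and $\|v\|_\infty\le y/4$. Furthermore
\[
\Lambda y\ge2\tau\min\{b,\sqrt d/b\}\max\{b,\sqrt d/b\}=2\tau\sqrt d\ge|v| .
\]
So $z\in\Omega$. Since $d/b^2\le\tau^2d$, a sample of the mixture has all these properties with probability at least $ck^{-1}e^{-(\zeta_0+1)^2/2}\ge N^{-C_2}$, for an absolute constant $C_2$. The probability that one of the $k$ regions contains no sample is at most $k\exp(-N^{C_0-C_2})\le1/d$, provided $C_0$ is large.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Subspace perturbation]\label{lem:subspace}
Fix a design for which $\mathcal A$ and $\mathcal B$ have rank $k$, and let $\kappa=\frac1{LM}\sum_{l,m}e^{|t_l+v_m|^2}$. With probability at least $1-\delta$,
\[
\|\hat P-P\|\le\frac{2k}{\sigma_k(\mathcal A)\sigma_k(\mathcal B)}\sqrt{\frac{\kappa}{n\delta}} .
\]
\end{lemma}
\begin{proof}
The matrix $Y=\E\hat Y=\mathcal A\mathcal B^{\mathrm T}/k$ has rank $k$ and the same range as $P$, and $\sigma_k(Y)\ge\sigma_k(\mathcal A)\sigma_k(\mathcal B)/k$. The variances of the entries of $\hat Y$ sum to at most $\kappa/n$. By Markov's inequality, $\|\hat Y-Y\|^2\le\kappa/(n\delta)$ with probability at least $1-\delta$. Since $\|(I-\hat P)\hat Y\|=\sigma_{k+1}(\hat Y)\le\|\hat Y-Y\|$, we have $\|(I-\hat P)Y\|\le2\|\hat Y-Y\|$. The two projectors have equal rank, so $\|\hat P-P\|=\|(I-\hat P)P\|\le\|(I-\hat P)Y\|/\sigma_k(Y)$.
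\end{proof}

\begin{lemma}[Gaussian small balls]\label{lem:ball}
Let $g\sim\mathcal N(0,I_d)$. For all $x\in\R^d$ and $r>0$, $\mathbb P(|g-x|\le r)\le(er^2/d)^{d/2}$. If $r\le1$, then $\mathbb P(|g|\le r)\ge\frac12(r^2/d)^{d/2}$.
\end{lemma}
\begin{proof}
The density is at most $(2\pi)^{-d/2}$, and at least half of this on the unit ball. The volume of a ball of radius $r$ is $\pi^{d/2}r^d/\Gamma(d/2+1)$, and $(d/(2e))^{d/2}\le\Gamma(d/2+1)\le(d/2)^{d/2}$.
\end{proof}

\begin{lemma}[Brudnyi and Ganzburg \cite{BG}]\label{lem:remez}
Let $K\subset\R^d$ be a convex body, let $E\subset K$ have positive measure, and let $p$ be a real polynomial of degree at most $m$. Then
\[
\sup_K|p|\le\Bigl(\frac{4d\operatorname{vol}K}{\operatorname{vol}E}\Bigr)^m\sup_E|p| .
\]
\end{lemma}

\end{document}
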